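\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\La}{\mathcal{L}^{\alpha}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{Deterministic Mean-Risk Equilibria in a Stable L\'evy Market:\\ Classification and Discrete-Time Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
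\maketitle

\begin{abstract}
We consider the time-consistent mean-risk problem of Fie{\ss}inger and Stadje in an $\alpha$-stable market, $1<\alpha\le2$, in which all admissible portfolios have the same skewness. They identified a limit of the discrete-time equilibria as a continuous-time equilibrium for a linear target, a shift-invariant risk measure and a power penalty. Under non-degeneracy and integrability assumptions, we treat concave $C^1$ targets, convex $C^1$ penalties, cash- or shift-invariant risk measures and convex constraints. Two explicit conditions on the attitude towards small risks determine which deterministic equilibria exist in continuous time. There may be none, one, or a continuum. As the mesh tends to zero, the deterministic discrete-time equilibria are relatively compact in the norm of $\La$, and all their limit points are equilibria if and only if a deterministic equilibrium exists. The whole sequence converges if the constraint set is a cone and the risk aversion is Lipschitz in time, or if the preferences are of power type near zero. This covers squared Value at Risk with positions in a cone, for every horizon.
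\end{abstract}

\section{Introduction}

This paper concerns an investor who, at time $t$ and with wealth $x$, evaluates a strategy $u$ by
\begin{equation}\label{J}
J(t,x,u)=\E_{t,x}\big[\T(X^u_T-xe^{r(T-t)})\big]-\lambda_tF\big(\rho_{t,x}(X^u_T-xe^{r(T-t)})\big).
\end{equation}
The wealth $X^u$ is driven by an $\alpha$-stable L\'evy process, and positions lie in a closed convex set $\V$. The target $\T$ is concave, the penalty $F$ is convex, and both are non-decreasing and $C^1$. The risk measure $\rho$ is law-invariant, positively homogeneous, and cash- or shift-invariant, as are Value at Risk (VaR), Average Value at Risk and the standard deviation. The criterion is time-inconsistent, so one looks for a Nash equilibrium among the investor's successive selves.

The model is due to Fie{\ss}inger and Stadje \cite{FS}. They solve it in discrete time and show that, for $\alpha>1$, the solutions converge weakly along a subsequence \cite[Theorems 4.4 and 5.8]{FS}. They identify the limit as an equilibrium when $\T(x)=x$, $\rho$ is shift-invariant and $F(x)=\max\{0,x\}^\beta$ with $\beta\ge\alpha$. For $\beta>\alpha$ this also requires bounded positions, $C^1$ coefficients, and one asset or isotropic noise \cite[Theorems 5.9 and 5.13]{FS}. Their general verification theorem assumes that a continuous deterministic solution is given. This leaves open existence for VaR and for general targets, as well as uniqueness and convergence of the whole sequence.

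We address these questions for $1<\alpha\le2$ under Assumptions \ref{A1}--\ref{A4} below. As in \cite{FS}, the target must be integrable and all portfolios must have the same skewness. We further require non-degenerate noise and preferences, $0\in\V$, and a positive attainable risk premium at all times. If $\T$ is affine and $\rho$ is cash-invariant, $\V$ must be a cone or a suitable compact set. Let $Z$ be the standardized stable gain, let $\alpha'=\alpha/(\alpha-1)$, and define the marginal cost of a risk of size $b$ by
\begin{equation}\label{psi0}
\psi_0(b)=-\E[Z\,\T'(bZ)]+F'(\rho(Z)b),\qquad b\ge0.
\end{equation}
The answer depends on the two conditions
\begin{gather}
\int_0^1\psi_0(b)^{\alpha'}\,\frac{\mathrm{d}b}{b}<\infty,\tag{I}\label{I}\\
\lim_{b\downarrow0}b^{1-\alpha}\psi_0(b)=\infty.\tag{S}\label{S}
\end{gather}
The first says that investing can be sustained in equilibrium, and the second that staying out of the market can. Our main result, Theorem \ref{main}, gives the following table. All four cases occur.
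\begin{center}
\begin{tabular}{cc|l|l}
\eqref{I}&\eqref{S}&deterministic equilibria&limit points of discrete equilibria\\\hline
yes&no&exist, and all invest until $T$&equilibria investing until $T$\\
yes&yes&exist for every exit date $\tau\in[0,T]$&equilibria investing until $T$\\
no&yes&only $u=0$&$u=0$\\
no&no&none&$u=0$
\end{tabular}
\end{center}
Limit points are taken in the norm of $\La$, and every sequence of partitions with vanishing mesh has one. Suppose in addition that $\V$ is a cone and $\lambda$ is Lipschitz, or that the preferences are of power type near zero (Assumption \ref{A5}). Then each exit date carries at most one deterministic equilibrium, and the whole sequence converges. We need no bound on the horizon or on the size of the risk premium.

The equilibrium approach goes back to Strotz \cite{Strotz}. We use the continuous-time definition of Ekeland and Lazrak \cite{EL}; see also Bj\"ork, Khapko and Murgoci \cite{BKM}. He and Zhou \cite[Section 6]{HZ} survey the passage from discrete to continuous time, which Czichowsky \cite{Cz} carried out for mean-variance. Desmettre \cite{De} recently proved first-order convergence for smooth, uniformly elliptic diffusions, with a criterion built from expectations and near a given continuous-time equilibrium. These results do not cover \eqref{J}.

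In Brownian markets, the reduction of deterministic equilibria to an equation for the remaining mean and variance is well known. Liang, Wang and Xia \cite{LWX} solve this equation under convex constraints when the effective risk tolerance is locally Lipschitz up to zero variance. Even for $\alpha=2$ and $\T(x)=x$, that hypothesis fails for squared VaR and for all powers $\beta>1$, $\beta\ne2$. Equations that are singular at maturity arise for rank-dependent utility in Hu, Jin and Zhou \cite{HJZ} and Wei, Xia and Zhao \cite{WXZ}.

The closest precedent for our classification is Cheng, Liang, Wang and Xia \cite[Theorem 3.2]{CLWX}, on random risk aversion. An integral test and a family of equilibria indexed by an exit date already appear there. Their market is Brownian and unconstrained, and their equation is scalar and separable. Ours is a coupled system which in general is neither separable nor Lipschitz. Moreover, \cite{CLWX,WXZ} choose among equilibria by an optimality criterion, whereas we show which ones discrete trading selects. Proposition \ref{pareto} relates the two principles.

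Section \ref{sec:levy} collects facts on stable laws, and Section \ref{sec:model} describes the model. Section \ref{sec:disc} derives estimates in discrete time that are uniform in the partition. Section \ref{sec:cont} states and proves the main theorem, and Section \ref{sec:ex} treats special cases. Auxiliary lemmas are proved in the appendix.

\section{Basics about $\alpha$-stable laws}\label{sec:levy}

Throughout, $\alpha\in(1,2]$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Let $L$ be a $d$-dimensional L\'evy process with
\begin{equation}\label{cf}
\E e^{iz^\top L_t}=\exp\Big(-t\int|z^\top\xi|^\alpha\big[1-i\tan(\tfrac{\pi\alpha}2)\sgn(z^\top\xi)\big]\tilde\sigma(\mathrm{d}\xi)\Big),
\end{equation}
where $\tilde\sigma$ is a finite measure on the unit sphere. For $\alpha=2$ this is a Brownian motion. Given $\beta_0\in[-1,1]$, let $Z$ have characteristic function $\exp(-|z|^\alpha[1-i\beta_0\tan(\frac{\pi\alpha}2)\sgn z])$.

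We use the following classical facts \cite[Section 1.2]{ST}, \cite{Ya,Zo}. The variable $Z$ has mean zero and a continuous, strictly positive, unimodal density $\varphi$. Each tail $\PP(\pm Z>z)$ is asymptotic either to $c_1z^{-\alpha}$ or to $c_1z^{-\alpha'/2}\exp(-c_2z^{\alpha'})$ with $c_1,c_2>0$. If $\alpha<2$, at least one tail is of the first type.

Define
\[
K(z)=\E[Z1_{\{Z>z\}}]=-\E[Z1_{\{Z\le z\}}].
\]
Then $K>0$ and $K'(z)=-z\varphi(z)$, so $K$ decreases in $|z|$ on each half-line.

\begin{lemma}\label{lemK}
\begin{enumerate}[(a)]
\item For each $\bar\zeta>0$ there is a $C$ such that, for all $z\in\R$ and $|\zeta|\le\bar\zeta$,
\[
C^{-1}K(2z)\le K(z-\zeta)\le CK(z/2),\qquad(1+(z-\zeta)^2)\varphi(z-\zeta)\le CK(z/2).
\]
\item For each $\varepsilon>0$, $K(z)\le C_\varepsilon z^2\varphi(z)$ whenever $|z|\ge\varepsilon$.
\item $K(z/b)\le Cb^{\alpha-1}K(z)$ whenever $|z|\ge1$ and $0<b\le1$.
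\end{enumerate}
\end{lemma}

\section{Model setup and basic definitions}\label{sec:model}

\subsection{The market}

If $u_t\in\V$ is the vector of amounts held in the risky assets, wealth evolves as
\[
\mathrm{d}X^u_t=\big[rX^u_t+u_t^\top(\mu_t-r\mathbf 1)\big]\dd t+u_t^\top\sigma_t\dd L_t .
\]
We write
\[
m_t=e^{r(T-t)}(\mu_t-r\mathbf 1),\qquad N_t(v)=e^{r(T-t)}\Big(\int|v^\top\sigma_t\xi|^\alpha\tilde\sigma(\mathrm{d}\xi)\Big)^{1/\alpha}.
\]

\begin{assumption}\label{A1}
The functions $\mu$ and $\sigma$ are deterministic and continuous, each $\sigma_t$ is invertible, and the support of $\tilde\sigma$ spans $\R^d$. The set $\V$ is closed and convex and contains $0$. For each $t\in[0,T]$, some $v\in\V$ satisfies $v^\top m_t>0$.
\end{assumption}

Thus $N_t$ is a norm, $N_t(v)\asymp|v|$ uniformly in $t$, and $N_t^\alpha$ is strictly convex and $C^1$. We fix $\bar\theta$ such that $|v^\top m_t|\le\bar\theta N_t(v)$ for all $t$ and $v$.

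\begin{assumption}\label{A2}
If $\alpha<2$, there is a $\beta_0\in[-1,1]$ such that, for all $t$ and all $v\in\V$,
\[
\int|v^\top\sigma_t\xi|^\alpha\big[\sgn(v^\top\sigma_t\xi)-\beta_0\big]\tilde\sigma(\mathrm{d}\xi)=0.
\]
\end{assumption}

This holds in each of the three settings of \cite[Assumptions 3a--3c]{FS}, and in particular for every symmetric $L$.

A \emph{deterministic strategy} is a $\V$-valued element $u$ of $\La=\La([0,T];\R^d)$. Strategies that agree almost everywhere are identified. The \emph{state} of $u$ at time $t$ is
\[
a_t=\int_t^Tu_s^\top m_s\dd s,\qquad b_t=\Big(\int_t^TN_s(u_s)^\alpha\dd s\Big)^{1/\alpha}.
\]
The gain $X^u_T-X^u_te^{r(T-t)}=a_t+\int_t^Te^{r(T-s)}u_s^\top\sigma_s\dd L_s$ is independent of the past. Integrating the exponent in \eqref{cf} over time shows that it has the law of $a_t+b_tZ$; this reduction is taken from \cite[Proposition 4.11]{FS}. If $u$ vanishes after $\tau$, H\"older's inequality gives
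\begin{equation}\label{holder}
|a_t|\le\bar\theta(\tau-t)^{1/\alpha'}b_t,\qquad t\le\tau.
\end{equation}

\subsection{Risk measures and preferences}

The risk measure $\rho$ depends only on the law of its argument, and $\rho_{t,x}$ applies it to the conditional law. It satisfies $\rho(a+bY)=-\kappa a+b\rho(Y)$ for $a\in\R$ and $b\ge0$. Here $\kappa=1$ in the cash-invariant case and $\kappa=0$ in the shift-invariant case.

\begin{assumption}\label{A3}
The target $\T\in C^1(\R)$ is concave and non-decreasing, $\T'(0)>0$, and $\E|\T(a+bZ)|<\infty$ for all $a\in\R$ and $b\ge0$. The penalty $F\in C^1(\R)$ is convex and non-decreasing. The function $\lambda$ is continuous and positive on $[0,T]$, and $\varrho:=\rho(Z)\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{A4}
Either $\T$ is not affine, or $F'>0$ on $(0,\infty)$ and one of the following holds:
\begin{enumerate}[(i)]\itemsep0em
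\item $\rho$ is shift-invariant;
\item $\V$ is a cone;
\item $\V$ is compact and, for each $t$, $v\mapsto v^\top m_t$ has a unique maximizer on $\V$.
\end{enumerate}
\end{assumption}

Assumptions \ref{A1}--\ref{A4} are in force from now on. For deterministic $u$, the value \eqref{J} does not depend on $x$ and equals $J(t,u)=g(t,a_t,b_t)$, where
\[
g(t,a,b)=\E[\T(a+bZ)]-\lambda_tF(y),\qquad y=\varrho b-\kappa a .
\]
We use the abbreviations
\[
P(a,b)=\E[\T'(a+bZ)],\quad D(a,b)=-\E[Z\T'(a+bZ)],\quad D_0(b)=D(0,b),\quad q=\lambda_tF'(y),
\]
so that $\psi_0(b)=D_0(b)+F'(\varrho b)$. For $b>0$, the marginal rate of substitution and the effective risk aversion are
\begin{equation}\label{psi}
\psi(t,a,b)=\frac{D+\varrho q}{P+\kappa q},\qquad\gamma(t,a,b)=b^{1-\alpha}\psi(t,a,b).
\end{equation}
We also put $\zeta_0=\min\{1,\varrho/2\}$.

\begin{lemma}\label{lemg}
\begin{enumerate}[(a)]
\item The function $g$ is concave in $(a,b)\in\R\times[0,\infty)$, with jointly continuous derivatives $g_a=P+\kappa q$ and $g_b=-(D+\varrho q)$. We have $g_a>0$ if $b>0$ or $(a,b)=(0,0)$.
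\item On $\{b>0\}$, $P$ and $D$ are $C^1$, and $D>0$ unless $\T$ is affine, in which case $D=0$. The function $D_0$ is non-decreasing with $D_0(0)=0$. For $0\le a\le b$, we have $b|\nabla P|+b|\nabla D|\le CD_0(2b)$.
\item If $0<b\le1$ and $0\le a\le\zeta_0b$, then $0<c\,\psi_0(b/2)\le\psi(t,a,b)\le C\psi_0(2b)$.
\item If $\T$ is not affine, then $\psi$ is bounded away from zero on $\{b\ge\varepsilon,\ 0\le a\le\bar\zeta b\}$, for all $\varepsilon,\bar\zeta>0$.
\item If $D_0(b)\asymp b^\nu$ near $0$ for some $\nu>0$, then $b\,\partial_bD(a,b)\ge cb^\nu$ and $D(a,b)\asymp b^\nu$ whenever $b>0$ and $a/b\ge0$ are small enough.
\end{enumerate}
\end{lemma}

In particular, $\gamma$ can vanish only if $\T$ is affine and $\rho$ is cash-invariant.

\subsection{The local problem}

For an interval $I\subset[0,T]$, let $m_I$ and $N_I^\alpha$ be the averages of $m_t$ and $N_t^\alpha$ over $I$. Define
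\[
H_I(v,\gamma)=v^\top m_I-\frac\gamma\alpha N_I(v)^\alpha .
\]
We allow $I=\{t\}$ and then write $H_t$.

\begin{lemma}\label{lemH}
There are $\delta_0,c>0$ with the following property. Let $|I|\le\delta_0$ and $\gamma\ge0$, let $v$ maximize $H_I(\cdot,\gamma)$ over $\V$, and put $f=v^\top m_I$ and $w=N_I(v)$.
\begin{enumerate}[(a)]
\item $\gamma w^\alpha\le f\le\bar\theta w$. If $\V$ is a cone, then $f=\gamma w^\alpha$ and $\gamma>0$.
\item $\bar\theta w\ge H_I(v,\gamma)\ge c\min\{1,\gamma^{-1/(\alpha-1)}\}$.
\item For $I=\{t\}$ and $\gamma>0$, there is exactly one maximizer $\pi(t,\gamma)$, and $\pi$ is continuous. Both $\log w$ and $\log f$ are non-increasing in $\log\gamma$, with Lipschitz constant $1/(\alpha-1)$. Under Assumption \ref{A4}(iii), uniqueness and continuity extend to $\gamma=0$.
\end{enumerate}
\end{lemma}

\section{Analysis in discrete time}\label{sec:disc}

\subsection{Nash equilibrium}

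Take a partition $0=t_0<\dots<t_n=T$, not necessarily equidistant, and let $I_k=[t_k,t_{k+1})$ and $\delta_k=|I_k|$.

\begin{definition}
A \emph{discrete equilibrium} is a deterministic strategy with a constant value $u_k$ on each $I_k$, such that $u_k$ maximizes $J(t_k,\cdot)$ over $\V$ when $u_{k+1},\dots,u_{n-1}$ are held fixed.
\end{definition}

These are the deterministic subgame perfect equilibria of \cite[Definition 4.2]{FS}. We do not assume that they are unique, and our results hold for every selection. In this section an index $k$ on $a,b,y,\psi,\gamma$ means evaluation at $t_k$, and $w_k=N_{I_k}(u_k)$. Thus
\begin{equation}\label{step}
a_k-a_{k+1}=\delta_ku_k^\top m_{I_k},\qquad b_k^\alpha-b_{k+1}^\alpha=\delta_kw_k^\alpha .
\end{equation}

\subsection{Properties of the equilibrium control function}

\begin{theorem}\label{disc}
If the mesh is small enough, a discrete equilibrium exists, and the following holds. If $F'(0)>0$, the only discrete equilibrium is $0$. If $F'(0)=0$, every discrete equilibrium has the following properties for $k<n$, with constants independent of the partition.
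\begin{enumerate}[(a)]
\item $b_k>0$, $a_k\ge0$, and $u_k$ maximizes $H_{I_k}(\cdot,\gamma_k)$ over $\V$.
\item $b_k\le C$. For each $\varepsilon>0$, $|u_k|\le C_\varepsilon$ whenever $b_k\ge\varepsilon$.
\item If $b_k\le1$ and $\bar\theta(T-t_k)^{1/\alpha'}\le\zeta_0$, then
\[
T-t_k\le Cb_k^\alpha+C\int_0^{4b_k}\psi_0(x)^{\alpha'}\frac{\mathrm{d}x}x .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If player $k$ chooses $v$, the resulting state $(a,b)$ satisfies $a\le a_{k+1}+\bar\theta\delta_k^{1/\alpha'}b$. By concavity,
\[
g(t_k,a,b)\le g(t_k,0,1)+g_a(t_k,0,1)\big[a-\psi(t_k,0,1)(b-1)\big].
\]
Since $\min_t\psi(t,0,1)>0$, for small mesh the objective tends to $-\infty$ as $|v|\to\infty$. Backward induction therefore produces a discrete equilibrium.

If $F'(0)>0$, then $g_b(t,0,0)\le-c$. The tangent plane at $(0,0)$ shows that, for small mesh, $v=0$ is the unique best response to $(a_{k+1},b_{k+1})=(0,0)$. Hence the equilibrium is $0$. From now on let $F'(0)=0$.

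(a) At $0$, the last player's objective has derivative $\T'(0)\delta_{n-1}v^\top m_{I_{n-1}}$ in direction $v$. This is positive for some $v\in\V$, so $b_k\ge b_{n-1}>0$. Consequently the objective of player $k$ is differentiable at $u_k$, with gradient $\delta_kg_a\nabla_vH_{I_k}(u_k,\gamma_k)$. Since $g_a>0$ and $H_{I_k}(\cdot,\gamma_k)$ is concave, the first-order condition on $\V$ shows that $u_k$ maximizes it. Lemma \ref{lemH}(a) then gives $a_k\ge0$.

(b) We claim that
\begin{equation}\label{growth}
w_k\le C_\varepsilon b_k\quad\text{whenever }b_k\ge\varepsilon .
\end{equation}
This is clear for compact $\V$. Otherwise we use $w_k\le(\bar\theta/\psi_k)^{1/(\alpha-1)}b_k$ from Lemma \ref{lemH}(a), and we must bound $\psi_k$ from below. If $\T$ is not affine, Lemma \ref{lemg}(d) and \eqref{holder} do this.

If $\T$ is affine, then $\psi=\varrho q/(\T'(0)+\kappa q)$, and it suffices to bound $y_k$ from below. For $\kappa=0$ we have $y_k\ge\varrho\varepsilon$. In the remaining case, $\kappa=1$ and $\V$ is a cone. Choose $\bar y>0$ such that $\psi\le\varrho/(2\alpha)$ whenever $y\le\bar y$. By Lemma \ref{lemH}(a) and \eqref{step},
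\[
a_k-a_{k+1}=\gamma_k(b_k^\alpha-b_{k+1}^\alpha)\le\alpha\psi_k(b_k-b_{k+1}).
\]
So $y_k<\bar y$ implies $y_k-y_{k+1}\ge\frac\varrho2(b_k-b_{k+1})$. Backward induction gives $y_k\ge\min\{\bar y,\varrho b_k/2\}$, which proves \eqref{growth}.

For small mesh, \eqref{step} and \eqref{growth} with $\varepsilon=1$ give $\max\{1,b_k\}\le e^{C\delta_k}\max\{1,b_{k+1}\}$. Hence $b_k\le e^{CT}$, and (b) follows from \eqref{growth}.

(c) Let $k\le j<n$. By \eqref{holder}, Lemma \ref{lemg}(c) applies at $t_j$. Lemma \ref{lemH}(b) then yields $w_j^{-\alpha}\le C(1+\psi_0(2b_j)^{\alpha'}b_j^{-\alpha})$, and so
\[
\delta_j\le C(b_j^\alpha-b_{j+1}^\alpha)+C\psi_0(2b_j)^{\alpha'}\,\frac{b_j-b_{j+1}}{b_j}.
\]
On the upper half of $[b_{j+1},b_j]$ we have $b_j/2\le x\le b_j$. Since $\psi_0$ is non-decreasing, the last term is at most $C\int_{b_{j+1}}^{b_j}\psi_0(4x)^{\alpha'}\mathrm{d}x/x$. Summing over $j$ proves (c).
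\end{proof}

\section{Analysis in continuous time}\label{sec:cont}

\subsection{Nash equilibrium and the main theorem}

Let $u^{t,h,v}$ equal $v$ on $[t,t+h)$ and $u$ elsewhere. The following is \cite[Definition 5.2]{FS} for deterministic strategies.

\begin{definition}
A deterministic strategy $u$ is an \emph{equilibrium} if, for all $t\in[0,T)$ and $v\in\V$,
\begin{equation}\label{eq}
\liminf_{h\downarrow0}\frac{J(t,u)-J(t,u^{t,h,v})}h\ge0 .
\end{equation}
\end{definition}

\begin{definition}
The \emph{exit date} of a deterministic strategy $u$ is $\tau=\inf\{t:b_t=0\}$. If $\tau>0$, we call $u$ a \emph{$\tau$-solution} when, for almost every $t<\tau$,
\begin{equation}\label{max}
u_t\text{ maximizes }H_t(\cdot,\gamma_t)\text{ over }\V,\qquad\text{where }\gamma_t=\gamma(t,a_t,b_t).
\end{equation}
\end{definition}

The next assumption is needed only for uniqueness.

\begin{assumption}\label{A5}
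One of the following holds.
\begin{enumerate}[(a)]
\item $\V$ is a cone and $\lambda$ is Lipschitz.
\item Both $\T$ and $F$ are of power type near zero. For $\T$, this means that $\T$ is affine or that $D_0(b)\asymp b^\nu$ near $0$ for some $\nu>0$. For $F$, it means that $F$ is constant or that, for some $\varepsilon>0$, $F'>0$ on $(0,\varepsilon]$ and
\[
(x'/x)^\varepsilon\le F'(x')/F'(x)\le(x'/x)^{1/\varepsilon}\quad\text{for }0<x<x'\le\varepsilon.
\]
\end{enumerate}
\end{assumption}

\begin{theorem}\label{main}
Let $1<\alpha\le2$, and let Assumptions \ref{A1}--\ref{A4} hold. Let $u^n$ be discrete equilibria for partitions whose mesh tends to zero.
\begin{enumerate}[(a)]
\item If \eqref{I} holds, a $\tau$-solution exists for every $\tau\in(0,T]$, and each one is continuous on $[0,\tau)$. If \eqref{I} fails, there is no $\tau$-solution for any $\tau$.
\item If \eqref{S} fails, the deterministic equilibria are exactly the $T$-solutions. If \eqref{S} holds, they are exactly the strategy $0$ and the $\tau$-solutions with $\tau\in(0,T]$. In particular, a deterministic equilibrium exists if and only if \eqref{I} or \eqref{S} holds.
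\item If \eqref{I} fails, then $u^n\to0$ in $\La$. If \eqref{I} holds, every subsequence of $(u^n)$ has a further subsequence that converges to a $T$-solution, in $\La$ and locally uniformly on $[0,T)$. Along these convergent sequences, $J(t,u^n)$ tends to the value of the limit, uniformly in $t$.
\item If \eqref{I} and Assumption \ref{A5} hold, there is exactly one $\tau$-solution $u^\tau$ for each $\tau\in(0,T]$, and the whole sequence $(u^n)$ converges to $u^T$.
\end{enumerate}
\end{theorem}

The following lemma makes the hypotheses easy to check.

\begin{lemma}\label{check}
If $F'(0)=0$ and both $F'$ and $\T'$ are H\"older continuous at $0$, then \eqref{I} holds. If $\T$ is $C^2$ near $0$ with $\T''(0)<0$, then $D_0(b)\asymp b^{\alpha-1}$ near $0$.
\end{lemma}

We prove the theorem in the next three subsections. A dot denotes the derivative with respect to time to maturity, that is, $-\mathrm{d}/\mathrm{d}t$. With $f=u_t^\top m_t$ and $w=N_t(u_t)$, we have before the exit date
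\begin{equation}\label{ode}
\dot a=f,\qquad\dot b=\frac1\alpha b^{1-\alpha}w^\alpha,\qquad H_t(u_t,\gamma_t)=\dot a-\psi\dot b .
\end{equation}

\subsection{Characterization of equilibria}

\begin{lemma}\label{nec}
If $u$ is a $\tau$-solution, then \eqref{I} holds. Moreover, $u$ has a version that is continuous on $[0,\tau)$ and satisfies \eqref{max} at every $t<\tau$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemH}(a), $a_t\ge0$. So, by \eqref{holder}, Lemma \ref{lemg}(c) applies for $t$ near $\tau$. There, Lemma \ref{lemH}(a) and \eqref{ode} give
\[
\dot b/b\le\alpha^{-1}(\bar\theta/\psi)^{\alpha'}\le C\psi_0(b/2)^{-\alpha'}\quad\text{a.e.}
\]
Hence $\int_0^{b_t}\psi_0(x/2)^{\alpha'}\mathrm{d}x/x\le C(\tau-t)$. This proves \eqref{I}, and in particular $F'(0)=0$.

The function $\gamma_t$ is continuous on $[0,\tau)$. By Lemma \ref{lemH}(c), $\pi(t,\gamma_t)$ is the required version if $\gamma_t>0$ throughout, or if Assumption \ref{A4}(iii) holds. The only case left has $\T$ affine, $\kappa=1$ and $\V$ a cone. Then $\dot a=\alpha\psi\dot b$. With $\bar y$ as in the proof of Theorem \ref{disc}, it follows that $\dot y\ge\varrho\dot b/2\ge0$ a.e.\ on $\{y<\bar y\}$. If $y_t<\bar y$, then $y$ therefore stays below $\bar y$ on $[t,\tau]$, and integration gives $y_t\ge\varrho b_t/2$. Thus $y_t>0$ and $\gamma_t>0$ for all $t<\tau$.
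\end{proof}

\begin{proposition}\label{char}
Let $u$ be a deterministic strategy with exit date $\tau$. If $\tau>0$, then \eqref{eq} holds for all $t<\tau$ and $v\in\V$ if and only if $u$ is a $\tau$-solution. If $\tau\le t<T$, then \eqref{eq} holds at $t$ for all $v\in\V$ if and only if \eqref{S} holds.
\end{proposition}

\begin{proof}
Let $t<\tau$ be a right Lebesgue point of $s\mapsto(u_s^\top m_s,N_s(u_s)^\alpha)$. The chain rule gives
\[
\lim_{h\downarrow0}\frac{J(t,u)-J(t,u^{t,h,v})}h=g_a(t,a_t,b_t)\big[H_t(u_t,\gamma_t)-H_t(v,\gamma_t)\big].
\]
Since $g_a>0$, \eqref{eq} implies \eqref{max} almost everywhere. Conversely, for the version in Lemma \ref{nec} every $t<\tau$ is such a point, so a $\tau$-solution satisfies \eqref{eq} at every $t<\tau$.

Now let $\tau\le t<T$ and $v\ne0$. The deviation leads to a state $(a,b)$ with $a=hv^\top m_t+o(h)$ and $b^\alpha=hN_t(v)^\alpha+o(h)$. As $h\downarrow0$, $b$ runs through all small positive values. Also $g(t,a,b)-g(t,0,b)=a\,(g_a(t,0,0)+o(1))$. So the lower limit in \eqref{eq} equals
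\[
\Lambda N_t(v)^\alpha-g_a(t,0,0)\,v^\top m_t,\qquad\text{where }\Lambda=\liminf_{b\downarrow0}\frac{g(t,0,0)-g(t,0,b)}{b^\alpha}.
\]
If $\Lambda=\infty$, this is non-negative. If $\Lambda<\infty$, it is negative for a small multiple of any $v\in\V$ with $v^\top m_t>0$, because $\alpha>1$. Finally, $g(t,0,0)-g(t,0,b)\asymp\int_0^b\psi_0$, and this integral lies between $\frac b2\psi_0(b/2)$ and $b\psi_0(b)$. Hence $\Lambda=\infty$ is equivalent to \eqref{S}.
\end{proof}

\subsection{Uniqueness}

There are two obstacles. The system \eqref{ode} is singular at the exit date, and elsewhere it contains the merely continuous function $F'$.

If $\V$ is a cone, let $\theta_t=\max\{v^\top m_t:v\in\V,\ N_t(v)\le1\}$, and let $e_t$ be the maximizer. Then $\pi(t,\gamma)=(\theta_t/\gamma)^{1/(\alpha-1)}e_t$, the function $\theta$ is continuous and positive, and a $\tau$-solution satisfies
\begin{equation}\label{cone}
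\dot b=\frac b\alpha\Big(\frac{\theta_t}\psi\Big)^{\alpha'},\qquad\dot a=\alpha\psi\dot b .
\end{equation}

\begin{proposition}\label{uniq}
Under Assumption \ref{A5}, there is at most one $\tau$-solution for each $\tau\in(0,T]$.
\end{proposition}

\begin{proof}
Consider two $\tau$-solutions, and write $\Delta$ for the first minus the second. It suffices to show that their states agree. By Lemma \ref{nec}, \eqref{I} holds and the states are $C^1$ on $[0,\tau)$. By \eqref{holder} and Lemma \ref{lemg}(c), the quantities $b$, $a/b\ge0$ and $\psi>0$ tend to zero as $t\uparrow\tau$.

\medskip
\underline{Step 1: agreement near $\tau$ under Assumption \ref{A5}(a).}
Near $\tau$ we have $\dot y=(\varrho-\kappa\alpha\psi)\dot b>0$. We can therefore use $y$ as the independent variable, after which $F'$ no longer depends on the unknowns. Let $\Theta=\int_t^\tau\theta_s^{\alpha'}\dd s$, and note that $\lambda_t$ is a Lipschitz function of $\Theta$. By \eqref{cone},
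\[
\frac{\mathrm{d}a}{\mathrm{d}y}=\frac{\alpha\psi}{\varrho-\kappa\alpha\psi},\qquad
\frac{\mathrm{d}\Theta}{\mathrm{d}y}=\frac{\alpha\psi^{\alpha'}}{b(\varrho-\kappa\alpha\psi)},\qquad b=\frac{y+\kappa a}\varrho\in\Big[\frac y\varrho,\frac{2y}\varrho\Big],
\]
with $a=\Theta=0$ at $y=0$. Put $\Psi(y)=\psi_0(4y/\varrho)$ and compare the solutions at equal $y$. For small $y_*$, the number $\omega=\sup_{0<y\le y_*}(|\Delta a|/y+|\Delta\Theta|)$ is finite. For $y\le y_*$, Lemma \ref{lemg}(b),(c) give
\[
\psi\le C\Psi(y),\qquad|\Delta\psi|\le C(|\Delta D|+|\Delta P|+|\Delta q|)\le C\Psi(y)\omega,\qquad|\Delta b|\le Cy\omega .
\]
Integrating the two equations, we obtain
\[
\omega\le C\omega\Big(\Psi(y_*)+\int_0^{y_*}\Psi(y)^{\alpha'}\frac{\mathrm{d}y}y\Big).
\]
By \eqref{I}, the bracket tends to zero with $y_*$. Hence $\omega=0$ for small $y_*$.

\medskip
\underline{Step 2: agreement near $\tau$ under Assumption \ref{A5}(b).}
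We construct coordinates in which the flow does not increase distances. Let $\ell=\log b$ and $\zeta=a/b$, and consider a small region $\Sigma=\{0<b\le b_*,\ 0\le\zeta\le\zeta_*\}$. Derivatives are understood almost everywhere. Constants are uniform in $t$ and remain valid when $\Sigma$ shrinks.

We have $\partial_\ell=b\partial_b+\zeta b\partial_a$ and $\partial_\zeta=b\partial_a$. If $\T$ is not affine, Lemma \ref{lemg}(b),(e) show that $\log D$ is Lipschitz in $(\ell,\zeta)$ on $\Sigma$, with $\partial_\ell\log D\ge c$. If $F$ is not constant, the same holds for $\log q$, because $\log y=\ell+\log(\varrho-\kappa\zeta)$. By Assumption \ref{A4} at least one of these cases applies, so the same holds for $\log(D+\varrho q)$. The gradient of $\log(P+\kappa q)$ is $O(\psi_0(2b))$, which is small. Therefore $\log\psi$ is Lipschitz on $\Sigma$, and
\[
\partial_\ell\log\psi\ge\varepsilon_0\quad\text{for some }\varepsilon_0\in(0,\alpha-1).
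\]

Using \eqref{max} and \eqref{ode}, regard $Q=\dot b/b=(w/b)^\alpha/\alpha$ and $R=\dot a/\dot b$ as functions of $(t,\ell,\zeta)$. By Lemma \ref{lemH}(c), $\log Q$ and $\log R$ are Lipschitz in $(\ell,\zeta)$. If $\ell$ increases by $h$, then $\log\gamma$ decreases by at most $(\alpha-1-\varepsilon_0)h$, so $\log w$ increases by at most $(1-\frac{\varepsilon_0}{\alpha-1})h$. Hence there is a $p\in(0,\frac12]$ with
\[
\partial_\ell\log Q\le-2p .
\]
Lemma \ref{lemH}(a),(b) also give $R\le\alpha\bar\theta(b/w)^{\alpha-1}\le C\max\{b^{\alpha-1},\psi\}$. So $\eta=\sup_{t,\Sigma}(\zeta+R)$ becomes arbitrarily small as $\Sigma$ shrinks.

Now set $\xi_1=b^p$ and $\xi_2=\zeta b^p$. In these coordinates $\Sigma$ is a triangle, and
\[
\dot\xi_1=G_1:=p\xi_1Q,\qquad\dot\xi_2=G_2:=\xi_1Q\,\big(R-(1-p)\zeta\big).
\]
The partial derivatives satisfy $\xi_1\partial_1=p^{-1}\partial_\ell-\zeta\partial_\zeta$ and $\xi_1\partial_2=\partial_\zeta$. With a constant $C_0$ independent of $\eta$, it follows that
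\begin{align*}
\partial_1G_1&\le(-p+C_0\eta)Q,&|\partial_2G_1|&\le C_0Q,\\
|\partial_1G_2|&\le C_0\eta Q,&\partial_2G_2&\le(-\tfrac12+C_0\eta)Q.
\end{align*}
Take $M=4C_0$, and then make $\eta$ small. The locally Lipschitz functions $G_1\pm MG_2$ are then non-increasing in $\xi_1$, and $MG_2\pm G_1$ are non-increasing in $\xi_2$. Any two points of the triangle are joined within it by one horizontal and one vertical segment. Adding the increments along these segments gives
\[
\sgn(\Delta\xi_1)\,\Delta G_1+M\sgn(\Delta\xi_2)\,\Delta G_2\le0 .
\]
So $|\Delta\xi_1|+M|\Delta\xi_2|$ is non-increasing in $\tau-t$ near $\tau$. It tends to zero as $t\uparrow\tau$, and hence it vanishes near $\tau$.

\medskip
\underline{Step 3: continuation.}
Suppose that the states agree at some $t_1\in(0,\tau)$. We show that they agree on $[t_1-h,t_1]$ for some $h>0$, which completes the proof.

Through \eqref{psi}, \eqref{max} and \eqref{ode}, regard $(\dot a,\dot b)$ as a function of $(t,a,b,q)$, with $q\ge0$ an independent variable. Near the common value at $t_1$, this function is Lipschitz in $(a,b)$, uniformly in $(t,q)$. If $\gamma_{t_1}>0$, this follows from Lemmas \ref{lemg}(b) and \ref{lemH}(c), which give Lipschitz continuity in $q$ as well. If $\gamma_{t_1}=0$, then $\V$ is compact and $\gamma=b^{1-\alpha}\varrho q/(\T'(0)+q)$. For fixed $q$, either $\gamma\equiv0$ or $\log\gamma$ equals $(1-\alpha)\log b$ plus a constant, and the claim follows again.

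\emph{Case 1: $\kappa\psi\ne\varrho$ at $t_1$.} Let $\Delta_q$ denote the change caused by replacing $q^2$ with $q^1$ while $(t,a,b)$ is held fixed. Then $\Delta(\dot a,\dot b)=\Delta_q(\dot a,\dot b)+O(|\Delta a|+|\Delta b|)$. Let $\psi^1,\psi^2$ be the values of $\psi$ belonging to $q^1,q^2$. Each velocity maximizes $\dot a-\psi\dot b$ for its own $\psi$, so
\[
\psi^1\Delta_q\dot b\le\Delta_q\dot a\le\psi^2\Delta_q\dot b .
\]
Hence $(\psi^1-\psi^2)\Delta_q\dot b\le0$, and for some $\bar\psi$ between $\psi^1$ and $\psi^2$,
\[
\Delta_q\dot a=\bar\psi\,\Delta_q\dot b,\qquad\Delta_q\dot y=(\varrho-\kappa\bar\psi)\Delta_q\dot b .
\]
Near $t_1$, $\varrho-\kappa\psi$ is bounded away from zero, so $|\Delta_q\dot a|+|\Delta_q\dot b|\le C_1|\Delta_q\dot y|$. Since $\partial_q\psi=(\varrho-\kappa\psi)/(P+\kappa q)$, we also get $\Delta q\,\Delta_q\dot y\le0$. If $\Delta q=0$, all the terms $\Delta_q$ vanish. Otherwise $\Delta y$ has the sign of $\Delta q$, because $F'$ is non-decreasing. In both cases $\sgn(\Delta y)\Delta_q\dot y=-|\Delta_q\dot y|$. Thus $\omega=|\Delta a|+|\Delta b|+C_1|\Delta y|$ satisfies $\dot\omega\le C\omega$ a.e., and Gronwall's lemma gives $\omega=0$.

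\emph{Case 2: $\kappa=1$ and $\psi=\varrho$ at $t_1$.} Here $\gamma_{t_1}>0$. By \eqref{ode} and Lemma \ref{lemH}(b), $\dot y=-H_{t_1}(u_{t_1},\gamma_{t_1})<0$ at $t_1$. So the solutions cross the level sets of $y$ transversally, and we can exploit the bounded variation of $F'$, in the spirit of Bressan \cite{Br}. Let $\omega$ be the supremum of $|\Delta a|+|\Delta b|+|\Delta y|$ on $[t_1-h,t_1]$. Let $[y_-,y_+]$ be the range of the first solution's $y$ on this interval. For small $h$ we may substitute $x=y_t$, which gives
\[
\int_{t_1-h}^{t_1}|\Delta q|\dd t\le C\int_{y_-}^{y_+}\big[F'(x+\omega)-F'(x-\omega)\big]\dd x\le2C\omega\big[F'(y_++\omega)-F'(y_--\omega)\big].
\]
As the velocity is Lipschitz in $(a,b,q)$, we conclude that
\[
\omega\le C\omega\big[h+F'(y_++\omega)-F'(y_--\omega)\big].
\]
The bracket tends to zero with $h$, by continuity of $F'$. So $\omega=0$ for small $h$.
\end{proof}

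\subsection{Convergence and proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{main}]
We begin with (c). If $F'(0)>0$, then \eqref{I} fails, and $u^n=0$ for large $n$ by Theorem \ref{disc}. So let $F'(0)=0$.

The intervals $I_k$ with $b_k<\varepsilon$ form a final segment of $[0,T)$, on which the integral of $|u^n|^\alpha$ is at most $C\varepsilon^\alpha$. By Theorem \ref{disc}(b), every Borel set $E$ therefore satisfies
\[
\int_E|u^n_t|^\alpha\dd t\le C\varepsilon^\alpha+C_\varepsilon^\alpha|E| .
\]
Hence the states $(a^n,b^n)$ are bounded and equicontinuous. Given any subsequence, we pass to a further one along which they converge uniformly to some $(a,b)$. Let $\tau=\inf\{t:b_t=0\}$.

Let $s_n\to t<\tau$. By Theorem \ref{disc}(a),(b), the vectors $u^n_{s_n}$ are bounded and maximize $H_{I^n}(\cdot,\gamma^n)$, where $I^n$ shrinks to $t$ and $\gamma^n\to\gamma_t:=\gamma(t,a_t,b_t)$. Every cluster point thus maximizes $H_t(\cdot,\gamma_t)$. This maximizer is unique by Lemma \ref{lemH}(c). Indeed, if $\gamma_t=0$, then $\T$ is affine, $\kappa=1$, and $\V$ is not a cone by Lemma \ref{lemH}(a), so Assumption \ref{A4}(iii) holds. Call the maximizer $u_t$. We have shown that $u^n_{s_n}\to u_t$ whenever $s_n\to t<\tau$. This implies locally uniform convergence on $[0,\tau)$.

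Set $u=0$ on $[\tau,T]$. Since $\limsup_n\int_t^T|u^n_s|^\alpha\dd s\le Cb_t^\alpha$ and $b_t\to0$ as $t\to\tau$, we obtain $u^n\to u$ in $\La$. So $(a,b)$ is the state of $u$. Either $\tau=0$ and $u=0$, or $u$ is a $\tau$-solution.

If \eqref{I} fails, Lemma \ref{nec} forces $u=0$. As the subsequence was arbitrary, the whole sequence tends to $0$. If \eqref{I} holds and $\tau<T$, choose $t\in(\tau,T)$ close to $T$ and grid points converging to $t$. In Theorem \ref{disc}(c), the left side tends to $T-t>0$ and the right side tends to $0$. This contradiction shows that $\tau=T$. The values converge uniformly because $g$ is continuous. This proves (c).

Under \eqref{I}, part (c) provides a $T$-solution. Its proof uses the market only through $m$ and $N$. Applying it to the restrictions of $m$, $N$ and $\lambda$ to $[0,\tau]$ therefore gives a $\tau$-solution. The rest of (a) is Lemma \ref{nec}. Part (b) follows from (a) and Proposition \ref{char}. Part (d) follows from (a), (c) and Proposition \ref{uniq}.
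\end{proof}

\begin{remark}
Let $\T(x)=x$, $\kappa=0$ and $F(x)=\max\{0,x\}^\beta$, so that $\gamma=\beta\varrho^\beta\lambda_tb^{\beta-\alpha}$. Suppose that $\beta=\alpha$, or that $\beta>\alpha$ and Assumption \ref{A4}(iii) holds. Then the argument with $s_n\to t$ also applies at $t=T$, and the convergence is uniform, as in \cite[Theorem 5.9]{FS}. In general it cannot be uniform, because $u^T$ may be unbounded; see Proposition \ref{power}.
\end{remark}

\section{The equilibrium control function in special cases}\label{sec:ex}

Assumptions \ref{A1}--\ref{A4} remain in force.

\subsection{Power penalties and Value at Risk}

\begin{corollary}\label{cor}
\begin{enumerate}[(a)]
\item Let $\T$ be affine, or $C^2$ near $0$ with $\T''(0)<0$, and let $F(x)=\max\{0,x\}^\beta$ with $\beta>1$. Then the discrete equilibria converge to $u^T$. If $\beta\ge\alpha$, this is the only deterministic equilibrium. If $\beta<\alpha$, the deterministic equilibria are $0$ and $u^\tau$, $\tau\in(0,T]$.
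\item If $F'(0)>0$, the only deterministic equilibrium is $0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), Lemma \ref{check} shows that Assumption \ref{A5}(b) holds and that $\psi_0(b)$ is of order $b^{\beta-1}$ or $b^{\beta-1}+b^{\alpha-1}$. So \eqref{I} holds, and \eqref{S} holds exactly when $\beta<\alpha$. In (b), \eqref{I} fails and \eqref{S} holds.
\end{proof}

Part (a) with $\beta=2$ gives existence, uniqueness and convergence for squared VaR with positions in a cone. It covers the identity target and, when integrable, the exponential target, both of which are studied numerically in \cite[Section 7]{FS}. Part (b) explains the zero investment observed there for $F(x)=x$. For the standard deviation in a Brownian market, this effect is known from Kryger and Steffensen \cite{KS}.

\begin{proposition}\label{power}
Let $\V$ be a cone, $\T(x)=x$, $\kappa=0$ and $F(x)=\max\{0,x\}^\beta$ with $\beta>1$. Put $j=\frac{\beta-1}{\alpha-1}$ and $A_t=\big(\theta_t/(\beta\varrho^\beta\lambda_t)\big)^{\alpha'}$. Then
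\[
u^\tau_t=A_t^{1/\alpha}\Big(j\int_t^\tau A_s\dd s\Big)^{\frac{\alpha-\beta}{\alpha(\beta-1)}}e_t,\qquad t<\tau .
\]
Suppose also that $r=0$ and that $\mu,\sigma,\lambda$ are constant. Let $b_0$ belong to $u^T$, and let $b^n_0$ belong to the discrete equilibrium with $n$ equal steps. Then
\[
\frac{b^n_0}{b_0}=1-\frac{j-1}{2\alpha j^2}\,\frac{\log n}n+O\Big(\frac1n\Big).
\]
\end{proposition}

\begin{proof}
By \eqref{cone}, $B=b^\alpha$ satisfies $\dot B=w^\alpha=A_tB^{1-j}$. Hence $B_t^j=j\int_t^\tau A_s\dd s$, which gives the formula.

In discrete time, let $B_i$ be the value of $b^\alpha$ with $i$ steps of length $\delta=T/n$ remaining. Theorem \ref{disc}(a) gives $B_i-B_{i-1}=\delta AB_i^{1-j}$. So $z_i=B_i^j/(jA\delta)$ satisfies $z_0=0$, $z_i\ge1/j$ for $i\ge1$, and
\[
z_{i-1}=z_i\Big(1-\frac1{jz_i}\Big)^j=z_i-1+\frac{j-1}{2jz_i}+O(z_i^{-2}).
\]
This recursion determines an increasing sequence that does not depend on $n$ and cannot have a finite limit. We obtain successively $z_i\sim i$, then $z_i=i+O(\log i)$, and finally $z_n=n-\frac{j-1}{2j}\log n+O(1)$. It remains to note that $(b^n_0/b_0)^{\alpha j}=z_n/n$.
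\end{proof}

For $\beta>\alpha$, the equilibrium position thus explodes at maturity. For $\beta\ne\alpha$, the error in $\La$ is at least of order $n^{-1}\log n$, because $b_0$ is an equivalent norm of $u$. The range $\beta<\alpha$ includes the central moments of order below $\alpha$ in \cite[Section 6.3]{FS}, which therefore admit a continuum of equilibria.

\subsection{Comparison of equilibria}

\begin{proposition}\label{pareto}
Let $\V$ be a cone, let $\lambda$ be constant, and let \eqref{I} hold. Then $J(t,u^T)>J(t,u)$ for every $t<T$ and every deterministic equilibrium $u\ne u^T$.
\end{proposition}

\begin{proof}
In the clock $\Theta=\int_t^T\theta_s^{\alpha'}\dd s$, the system \eqref{cone} is autonomous. Let $\Gamma(\Theta)$ be the state of $u^T$. Then $t\mapsto\Gamma(\int_t^\tau\theta_s^{\alpha'}\dd s)$ is the state of a $\tau$-solution, which by uniqueness is $u^\tau$. The function $g$ does not depend on $t$. It increases strictly along $\Gamma$, since $\dot g=g_a(\dot a-\psi\dot b)=(\alpha-1)g_a\psi\dot b>0$. The claim now follows from Theorem \ref{main}(b).
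\end{proof}

In this setting, discrete trading selects the deterministic equilibrium that every self prefers. It is therefore also the one chosen by the optimality criterion of \cite{CLWX}.

\subsection{A penalty without deterministic equilibrium}

\begin{example}
Let $\T(x)=x$ and $\kappa=0$. Define $x_1=\frac12$ and $x_{i+1}=\frac12x_i\exp(-x_i^{-\alpha'})$. Let $F'=x_i$ on $[2x_{i+1},x_i]$, interpolate linearly between these intervals, and put $F'=0$ on $(-\infty,0]$ and $F'=x_1$ on $[x_1,\infty)$. Then $F$ satisfies Assumptions \ref{A3} and \ref{A4}.

Each interval $[2x_{i+1},x_i]$ contributes $1$ to $\int_0^1F'(x)^{\alpha'}\mathrm{d}x/x$, so \eqref{I} fails. Also $x_i^{1-\alpha}F'(x_i)\le1$, so \eqref{S} fails. The discrete equilibria converge to $0$, but no deterministic equilibrium exists. Hence, for general convex $C^1$ penalties, the limit in \cite[Theorem 5.8]{FS} need not be an equilibrium, even when $\V$ is bounded.
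\end{example}

\section{Conclusion}

For $1<\alpha\le2$ and under Assumptions \ref{A1}--\ref{A4}, the conditions \eqref{I} and \eqref{S} determine which deterministic equilibria of \eqref{J} exist. Whenever one exists, every limit point of the discrete equilibria is an equilibrium. Under Assumption \ref{A5} the limit point is unique. We do not know whether that assumption can be dropped. Our uniqueness and non-existence statements concern deterministic strategies, and we make no claim about state-dependent equilibria in continuous time.

\appendix
\section{Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{lemK}]
(a) For bounded $z$, all quantities are bounded above and away from zero. For large $|z|$, the number $z-\zeta$ has the sign of $z$, and $\frac34|z|\le|z-\zeta|\le2|z|$. Monotonicity of $K$ gives the first two inequalities. By unimodality, $\varphi\ge\varphi(z-\zeta)$ between $z/2$ and $z-\zeta$. Hence $K(z/2)\ge\frac18z^2\varphi(z-\zeta)$, which gives the third.

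(b), (c) We treat $z>0$; the other side is symmetric. For both types of tail and $z\ge1$,
\[
K(z)=z\PP(Z>z)+\int_z^\infty\PP(Z>x)\dd x\asymp z\PP(Z>z)\asymp z\PP(z<Z\le2z).
\]
For large $z$, the last expression is at most $z^2\varphi(z)$, which proves (b). Moreover, $z^{\alpha-1}K(z)\asymp z^\alpha\PP(Z>z)$ is comparable on $[1,\infty)$ to a non-increasing function, which proves (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemg}]
(a) Concavity is clear. For $|a|,b\le M$, put $Y=M(1+Z^-)$. Then $0\le\T'(a+bZ)\le\T'(-Y)$ and $Y\T'(-Y)\le\T(0)-\T(-2Y)$. So $(1+|Z|)\T'(-Y)$ is integrable, and dominated convergence gives the derivatives and their continuity. Positivity of $g_a$ follows from $\T'(0)>0$ and $\varphi>0$.

(b) Let $\chi$ be the measure with $\T'(x)=\T'(\infty)+\chi((x,\infty))$. It vanishes exactly when $\T$ is affine. Write $z_x=(x-a)/b$. Fubini's theorem and $\E Z=0$ give
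\begin{equation}\label{rep}
D=\int K(z_x)\,\chi(\mathrm{d}x),\qquad P=\T'(\infty)+\int\PP(Z<z_x)\,\chi(\mathrm{d}x).
\end{equation}
This shows the sign of $D$ and the monotonicity of $D_0$. By Lemma \ref{lemK}(a) we may differentiate under the integral, and
\[
b\,\partial_aP=-\int\varphi(z_x)\dd\chi,\qquad b\,\partial_aD=-b\,\partial_bP=\int z_x\varphi(z_x)\dd\chi,\qquad b\,\partial_bD=\int z_x^2\varphi(z_x)\dd\chi .
\]
For $0\le a\le b$, the same lemma bounds these integrals by $CD_0(2b)$ and gives
\begin{equation}\label{sand}
cD_0(b/2)\le D(a,b)\le CD_0(2b).
\end{equation}

(c) On the closure of the region, $P+\kappa q$ is continuous and positive. Now use \eqref{sand} and $\varrho b/2\le y\le\varrho b$. Assumption \ref{A4} ensures that $\psi_0>0$ on $(0,\infty)$.

(d) Choose $M$ with $\chi([-M,M])>0$. On the given set, $z_x$ is bounded for $|x|\le M$, so $D\ge c$. For $x\le0$ we have $z_x\le0$, and $\PP(Z<z)\le CK(z)$ for $z\le0$. So \eqref{rep} yields $P\le\T'(0)+CD$. Therefore $\psi\ge\min\{D/P,\varrho\}\ge c$.

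(e) The second claim follows from \eqref{sand}. For the first, let $M\ge1$ and $0\le a/b\le1/(2M)$. If $|x|\ge b/M$, then $z_x$ has the sign of $x$, and $1/(2M)\le|z_x|\le2|x|/b$. Lemma \ref{lemK}(b) gives $K(2x/b)\le K(z_x)\le C_Mz_x^2\varphi(z_x)$. Also $\chi([-b/M,b/M])\le CD_0(b/M)$, with $C$ independent of $M$. Splitting the integral for $D_0(b/2)$ at $|x|=b/M$, we find
\[
D_0(b/2)\le CD_0(b/M)+C_M\,b\,\partial_bD(a,b).
\]
For large $M$ and all small $b$, the first term on the right is at most half the left side.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemH}]
By Assumption \ref{A1} and compactness of $[0,T]$, there are finitely many vectors in $\V$ such that, on each sufficiently short interval, one of them, say $v^0$, satisfies $(v^0)^\top m_t\ge c$.

(a) Jensen's inequality gives $f\le\bar\theta w$. The function $s\mapsto H_I(sv,\gamma)$ on $[0,1]$ is maximal at $s=1$, so $f-\gamma w^\alpha\ge0$. For a cone, $s=1$ is also the maximum on $[0,\infty)$, which gives equality. In that case $H_I(\cdot,0)$ is unbounded along the ray through $v^0$, so $\gamma>0$.

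(b) We have $\bar\theta w\ge H_I(v,\gamma)\ge\max_{0\le s\le1}H_I(sv^0,\gamma)\ge\max_{0\le s\le1}(cs-C\gamma s^\alpha)$. The last expression has the stated lower bound.

(c) For $\gamma>0$, $H_t(\cdot,\gamma)$ is strictly concave and tends to $-\infty$ at infinity, so it has a unique maximizer. The maximizers are locally bounded in $(t,\gamma)$ by (a), and uniqueness then implies continuity. The same argument works at $\gamma=0$ under Assumption \ref{A4}(iii).

The function $\Phi(w)=\max\{v^\top m_t:v\in\V,\ N_t(v)\le w\}$ is concave and non-decreasing, with $\Phi(0)=0$. Let $0<\gamma_1<\gamma_2$, with corresponding values $f_i$ and $w_i>0$. Then $f_i=\Phi(w_i)$, and $w_i$ maximizes $\Phi(w)-\gamma_iw^\alpha/\alpha$. So $\gamma_iw_i^{\alpha-1}$ is a supergradient of $\Phi$ at $w_i$. Monotonicity of supergradients excludes $w_1<w_2$ and gives $\gamma_1w_1^{\alpha-1}\le\gamma_2w_2^{\alpha-1}$. Since $\Phi(w)/w$ is non-increasing,
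\[
1\le f_1/f_2\le w_1/w_2\le(\gamma_2/\gamma_1)^{1/(\alpha-1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{check}]
Let $0<b\le1$ and $0<\varepsilon\le\alpha-1$. Lemma \ref{lemK}(c) gives $K(z)\le C|z|^{-\varepsilon}$ and $\int_{|x|\ge1}K(x/b)\dd\chi\le Cb^{\alpha-1}$. By \eqref{rep},
\[
D_0(b)\le Cb^{\alpha-1}+Cb^\varepsilon\int_{|x|<1}|x|^{-\varepsilon}\chi(\mathrm{d}x).
\]
The integral is finite if $\varepsilon$ is smaller than the H\"older exponent of $\T'$ at $0$. Under the first hypothesis, $\psi_0(b)$ is therefore bounded by a multiple of a positive power of $b$, and \eqref{I} holds.

Under the second hypothesis, $\chi$ has a density near $0$ that is bounded above and away from zero. If $\alpha<2$, we may take $\varepsilon=\alpha-1$, which gives the upper bound. On a side where $Z$ has a heavy tail, $K(x/b)\ge cb^{\alpha-1}$ for $|x|<1$, which gives the lower bound. If $\alpha=2$, then $K$ is a multiple of a Gaussian density, so $\int_{|x|<1}K(x/b)\dd\chi\asymp b$.
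\end{proof}

\end{document}
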